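\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\var}{\mathrm{VaR}}
\newcommand{\covar}{\mathrm{CoVaR}}
\newcommand{\coes}{\mathrm{CoES}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\OP}{O_{\bP}}
\newcommand{\oP}{o_{\bP}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Short Proof of the Limit Theorems for Extreme CoVaR and CoES under Asymptotic Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The systemic risk measures CoVaR and CoES are estimated at extreme levels by extrapolation. For asymptotically independent losses, Zhong (2026) proposed five such estimators and stated their joint limits at the rate $k^{3/2}/n$. We give a short proof that uses no empirical processes: the probability of the random quadrant selected by the estimators has exactly the law of a uniform order statistic. The statement itself needs a correction. One of its hypotheses can never hold, and the stated Gaussian limit equals zero. We remove that hypothesis and, under the usual rate conditions on the tail estimators, prove that the stated convergence holds if and only if an explicit deterministic bias is negligible. The proof covers wider parameter ranges and also gives non-degenerate normal limits at the exact rate $k/\sqrt n$.
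\end{abstract}

\section{Introduction}\label{sec:intro}

A systemic risk measure describes the loss $X$ of one institution when the loss $Y$ of the market is large. We use the version of the CoVaR of \citet{AB} due to \citet{GE}, and the associated expected shortfall. For $\tau\in(0,1)$ they are given by
\begin{gather}
\bP\big(X\ge\covar(\tau)\mid Y\ge\var_Y(\tau)\big)=1-\tau,\label{eq:covar}\\
\coes(\tau)=\bE\big[X\mid X\ge\covar(\tau),\,Y\ge\var_Y(\tau)\big].\label{eq:coes}
\end{gather}
When $\tau$ is close to 1, their estimation requires a model for the joint tail. \citet{NZZ} and \citet{ZH} treat tail-dependent pairs. For asymptotically independent but positively associated pairs, one assumes, following \citet{LT}, that
\begin{equation}\label{eq:LT}
\lim_{v\downarrow0}v^{-1/\eta}\,\bP\big(\overline F_X(X)\le xv,\ \overline F_Y(Y)\le yv\big)=C(x,y)\in(0,\infty),\qquad x,y>0,
\end{equation}
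for some $\eta\in(1/2,1)$. The function $C$ is homogeneous of order $1/\eta$ and is set to zero on the axes. Its partial derivatives are written $C_1$ and $C_2$. In this model, \citet{CM} estimate the marginal expected shortfall, and \citet{WLL} estimate CoVaR with a parametric $C$.

\citet{Z} constructs two nonparametric estimators of CoVaR and three of CoES at an extreme level $\tau_n'$, by extrapolating from an intermediate level $1-k/n$. The main result of that paper (Theorems 2.1 and 2.2 there) is
\begin{equation}\label{eq:target}
\frac{k^{3/2}}{n}\left(\frac{\widetilde{\covar}{}^{(i)}}{\covar(\tau'_n)}-1,\ \frac{\widetilde{\coes}{}^{(j)}}{\coes(\tau'_n)}-1\right)^{\!\top}
\xrightarrow{d}(1,a_j)^\top\gamma\Big(2-\frac1\eta\Big)C_2(0,1)W(1)
\end{equation}
for $(i,j)=(1,1),(2,2),(2,3)$. Here $a_1=a_2=1$, $a_3=2$, $W(1)$ is standard normal, and $\gamma$ is the extreme value index of $X$. It is assumed there that $\eta>(7+\sqrt{17})/16$ and, for $j=3$, that $\gamma<(3-1/\eta)/4$.

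It is also assumed there that $C_2(0,1)>0$. However, $C_2(0,1)$ is always zero (Proposition \ref{pro:zero}), so the theorems as printed are vacuously true. The substantive question is whether \eqref{eq:target} holds once this hypothesis is removed. We show that it does precisely when a deterministic extrapolation bias is $o(n/k^{3/2})$. This is so for all $\eta\in(1/2,1)$ and, when $j=3$, for all $\gamma<1/2$. The bias vanishes in the two Marshall--Olkin models simulated by \citet{Z}, but in other models it makes \eqref{eq:target} fail. Remark \ref{rem:compare} compares the hypotheses in full.

Our main contribution is the method of proof. The difficulty is that the estimators use random thresholds in both coordinates. The established way to handle a random threshold is to prove weak convergence of a process indexed by the threshold and then substitute its random value; see \citet{CM}. We instead condition on the two thresholds in turn. The probability of the quadrant beyond them is then a uniform order statistic, and the observations inside it are independent. This exact property comes from the work of \citet{W} and \citet{T} on tolerance regions, and we reprove it in a few lines. The rest is the mean value theorem and classical limit theorems for sums of independent variables. The proofs of \citet{Z} are in a supplement that we have not seen, and we use no result of that paper.

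Section \ref{sec:meth} states the assumptions and results, and Section \ref{sec:models} examines them in three models. All proofs are in the supplementary material, which follows the conclusion.

\section{Methodologies}\label{sec:meth}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of a pair $(X,Y)$ with continuous margins. The variables $U_i=\overline F_X(X_i)$ and $V_i=\overline F_Y(Y_i)$ are uniform, and we write $H$ for their joint distribution function. Put $Q(u)=\var_X(1-u)$, so that $X_i=Q(U_i)$ almost surely. Order statistics are written $U_{1,n}\le\dots\le U_{n,n}$. Let $k\to\infty$, $k/n\to0$ and $n(1-\tau'_n)=O(1)$, and set
\[
p=\frac kn,\qquad q=1-\tau_n',\qquad d_n=\frac pq,\qquad m=\frac{k^2}{n},\qquad r_n=\frac{k^{3/2}}n,\qquad\theta=2-\frac1\eta\in(0,1).
\]
Note that $r_n=\sqrt{mp}=p\sqrt k$. The adjustment factor of \citet{NZZ} at level $1-v$ is a solution $\xi_v$ of $H(v\xi_v,v)=v^2$, and $\covar(1-v)=Q(v\xi_v)$. If there are several solutions, any one may be used.

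\begin{assumption}\label{ass:model}
~
\begin{itemize}
\item[(a)] For some $\gamma\in(0,1)$ and some positive regularly varying function $A$ tending to zero,
\[
\sup_{0<s<1}\left|s^{\gamma}Q(su)/Q(u)-1\right|=O(A(1/u)),\qquad u\downarrow0.
\]
\item[(b)] Relation \eqref{eq:LT} holds with $\eta\in(1/2,1)$ and, for some $\beta>\gamma$ and $\alpha<-1$,
\[
\sup_{0<x\le1}x^{-\beta}\big|v^{-1/\eta}H(xv,v)-C(x,1)\big|=O(v^{-\alpha}),\qquad v\downarrow0.
\]
\item[(c)] The map $x\mapsto C(x,1)$ is continuously differentiable on some interval $[0,x_0]$, and $C_1(0,1)>0$.
\end{itemize}
\end{assumption}

\begin{proposition}\label{pro:zero}
We have $C_2(0,1)=0$. Under Assumption \ref{ass:model} (c), also $C_2(x,1)\to0$ as $x\downarrow0$.
\end{proposition}

Thus \eqref{eq:target} asserts convergence to zero in probability. To describe the extrapolation bias, define for small $x>0$ and $s\in[0,1]$
\[
L(x)=\frac{C(x,1)}{x},\qquad G_x(s)=\frac{C(sx,1)}{C(x,1)},\qquad M(x)=(1-\gamma)\int_0^1s^{-\gamma}\,dG_x(s),
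\]
and put
\begin{equation}\label{eq:bias}
b_n=\left(\frac{L(\xi_p)}{L(\xi_q)}\right)^{\gamma},\qquad b_n'=\frac{b_n}{M(\xi_q)},\qquad b_n''=b_n'\,M(\xi_p).
\end{equation}
These three deterministic sequences tend to 1 under Assumption \ref{ass:model}; see Section \ref{sec:lemmas}.

\subsection{Estimations based on intermediate VaR}

Let $k_1$ and $k_2$ be intermediate sequences. Let $N_i$ be the larger of the ranks of $U_i$ and $V_i$ in their respective samples. The estimators of \citet{Hill} and \citet{DDFH} are
\[
\hat\gamma=\frac1{k_1}\sum_{i=1}^{k_1}\log\frac{X_{n-i+1,n}}{X_{n-k_1,n}},\qquad
\hat\eta=\frac1{k_2}\sum_{i=1}^{k_2}\log\frac{N_{k_2+1,n}}{N_{i,n}}.
\]
With $\widehat F_X$ the empirical distribution function, $\xi_p$ is estimated by
\[
\hat\xi=\inf\Big\{\xi\in(0,1):\ \sum_{i=1}^nI\big(1-\widehat F_X(X_i)\le p\xi,\ Y_i\ge Y_{n-k,n}\big)\ge m\Big\}.
\]
This is (2.14) of \citet{Z}, in which $\hat\eta$ cancels. Writing $D_n=d_n^{\hat\gamma(3-1/\hat\eta)}$, the first pair of estimators is
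\[
\widetilde{\covar}{}^{(1)}=D_n\,\hat\xi^{-\hat\gamma}X_{n-k,n},\qquad
\widetilde{\coes}{}^{(1)}=\widetilde{\covar}{}^{(1)}/(1-\hat\gamma).
\]

\begin{assumption}\label{ass:rates}
~
\begin{itemize}
\item[(a)] $r_n\to\infty$, and $k=O(n^\iota)$ for some $\iota<1-1/(1-2\alpha)$.
\item[(b)] $p\log d_n\to0$.
\item[(c)] $\sqrt k(\hat\gamma-\gamma)=\OP(1)$, $\sqrt k(\hat\eta-\eta)=\OP(1)$, and $r_nA(1/p)\to0$.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem:compare}
Assumption \ref{ass:model} is contained in the hypotheses of \citet{Z}, with $\gamma<1$ needed for a finite CoES. So is Assumption \ref{ass:rates} (b), which follows from (a) when $nq$ has a positive limit. We do not need the integrability condition or the uniformity in $y$ assumed there. Three further points need comment.

First, that paper writes $k=O(n^\iota)$ with $\iota>2/3$. The lower bound on $\iota$ has content only if $n^\iota$ is the exact order of $k$. We keep its consequence $r_n\to\infty$.

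Second, the two $\OP(1)$ relations in (c) are equation (2.17) there. They are inferred from the standard limit theorems for $\hat\gamma$ and $\hat\eta$, whose bias conditions are left implicit. For $\hat\gamma$ that condition entails $\sqrt kA(1/p)=O(1)$; see \citet[Theorem 3.2.5]{HF} or \citet[Assumption 2.1]{ZH}. It therefore implies the last part of (c). We state (c) as an assumption because it cannot be omitted (Model 3 below).

Third, that paper also expresses CoES as the average of $\covar(t)$ over $t\in(\tau,1)$. This average differs from \eqref{eq:coes}, and it is \eqref{eq:coes} that the estimators target (Model 1 below).
\end{remark}

The next lemma gives conditions for (c) in terms of the distribution alone. It is used only to verify (c), and not in the proof of the theorems.

\begin{lemma}\label{lem:index}
Under Assumptions \ref{ass:model} and \ref{ass:rates} (a), if $k_1\asymp k_2\asymp k$, then
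\[
\hat\gamma-\gamma=\OP\big(k^{-1/2}+A(1/p)\big),\qquad\hat\eta-\eta=\OP\big(k^{-1/2}+p^{-\alpha\eta}\big).
\]
\end{lemma}

Put $\eps_n=p^{-\alpha-\theta}+A(1/p)$, which tends to zero. Throughout, $e_n$ denotes any term of the form
\[
e_n=\oP(m^{-1/2})+\OP(\eps_n).
\]
We abbreviate the ratios in \eqref{eq:target} as $R_n^{(i)}=\widetilde{\covar}{}^{(i)}/\covar(\tau_n')$ and $S_n^{(j)}=\widetilde{\coes}{}^{(j)}/\coes(\tau'_n)$.

\begin{proposition}\label{pro:xi}
Under Assumptions \ref{ass:model} and \ref{ass:rates} (a), there are variables $Z_n\xrightarrow{d}N(0,1)$ such that
\[
\log(\hat\xi/\xi_p)=-Z_n/\sqrt m+e_n.
\]
\end{proposition}

\begin{theorem}\label{th:one}
Under Assumptions \ref{ass:model} and \ref{ass:rates},
\[
r_n\big(R_n^{(1)}-b_n,\ S_n^{(1)}-b'_n\big)\xrightarrow{\bP}0.
\]
Hence \eqref{eq:target} holds for $(i,j)=(1,1)$ if and only if $r_n(b_n-1,\,b_n'-1)\to0$.
\end{theorem}

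\subsection{Estimations based on intermediate CoVaR and CoES}

The empirical versions of \eqref{eq:covar} and \eqref{eq:coes} at level $1-p$ are
\begin{align*}
\widehat{\covar}&=\sup\Big\{s>0:\ \sum_{i=1}^nI(X_i\ge s,\ Y_i\ge Y_{n-k,n})\ge m\Big\},\\
\widehat{\coes}&=\frac1m\sum_{i=1}^nX_i\,I\big(X_i\ge\widehat{\covar},\ Y_i\ge Y_{n-k,n}\big).
\end{align*}
The remaining three estimators of \citet{Z} are
\[
\widetilde{\covar}{}^{(2)}=D_n\widehat{\covar},\qquad
\widetilde{\coes}{}^{(2)}=\widetilde{\covar}{}^{(2)}/(1-\hat\gamma),\qquad
\widetilde{\coes}{}^{(3)}=D_n\widehat{\coes}.
\]
Let $Z$ and $Z'$ be independent standard normal variables.

\begin{proposition}\label{pro:int}
Under Assumptions \ref{ass:model} and \ref{ass:rates} (a), with the same $Z_n$ as in Proposition \ref{pro:xi},
\begin{equation}\label{eq:intV}
\log\frac{\widehat{\covar}}{\covar(1-p)}=\frac{\gamma Z_n}{\sqrt m}+e_n.
\end{equation}
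If $\gamma<1/2$, there are variables $Z_n'$ such that $(Z_n,Z_n')\xrightarrow{d}(Z,Z')$ and
\begin{equation}\label{eq:intE}
\log\frac{\widehat{\coes}}{\coes(1-p)}=\frac{\gamma}{\sqrt m}\Big(Z_n+\frac{Z_n'}{\sqrt{1-2\gamma}}\Big)+e_n.
\end{equation}
\end{proposition}

\begin{theorem}\label{th:two}
Under Assumptions \ref{ass:model} and \ref{ass:rates},
\[
r_n\big(R_n^{(2)}-b_n,\ S_n^{(2)}-b'_n\big)\xrightarrow{\bP}0,\qquad\text{and, if }\gamma<1/2,\qquad r_n\big(S_n^{(3)}-b_n''\big)\xrightarrow{\bP}0.
\]
Hence \eqref{eq:target} holds for $(i,j)=(2,2)$ if and only if $r_n(b_n-1,\,b_n'-1)\to0$. When $\gamma<1/2$, it holds for $(i,j)=(2,3)$ if and only if $r_n(b_n-1,\,b_n''-1)\to0$.
\end{theorem}

The same proof identifies the rate at which the limits are non-degenerate.

\begin{theorem}\label{th:clt}
Let Assumptions \ref{ass:model} and \ref{ass:rates} hold, with $\sqrt m\,\eps_n\to0$ and $\sqrt p\log d_n\to0$. Then
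\[
\frac k{\sqrt n}\big(R_n^{(1)}-b_n,\ R_n^{(2)}-b_n,\ S_n^{(1)}-b_n',\ S_n^{(2)}-b_n'\big)\xrightarrow{d}\gamma Z\,(1,1,1,1).
\]
If $\gamma<1/2$, this holds jointly with $(k/\sqrt n)(S_n^{(3)}-b_n'')\xrightarrow{d}\gamma\big(Z+Z'/\sqrt{1-2\gamma}\big)$.
\end{theorem}

\begin{remark}\label{rem:bias}
Suppose that $L(x)=C_1(0,1)+O(x^\rho)$ for some $\rho>0$, as in Assumption 8 of \citet{WLL}. Then $M(x)=1+O(x^\rho)$ by \eqref{eq:mom}, and $\xi_v\asymp v^\theta$ by Lemma \ref{lem:det}. So all three sequences in \eqref{eq:bias} are $1+O(p^{\theta\rho})$, and the bias conditions in Theorems \ref{th:one} and \ref{th:two} hold as soon as $r_np^{\theta\rho}\to0$.
\end{remark}

\section{Model Study}\label{sec:models}

Take $k=k_1=k_2=\lfloor n^\iota\rfloor$ with $\iota\in(2/3,1)$, and $q=1/n$. In each model below, $v^{-1/\eta}H(xv,yv)=C(x,y)$ for $x\le1$, $y\in[1/2,2]$ and all small $v$, so $\alpha$ may be taken arbitrarily negative. In the first two, $Q(u)=u^{-\gamma}$ and we may take $A(t)=t^\alpha$. By Lemma \ref{lem:index}, all three theorems then apply to them.

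\begin{itemize}
\item \textbf{Model 1.} Let $H(u,v)=uv\min(u^{-a},v^{-\theta})$ with $\theta\le a<1$. This covers Models 1 and 2 of \citet{Z}. Here $L\equiv1$ on $(0,1]$, so $b_n=b_n'=b_n''=1$. Thus \eqref{eq:target} holds (with $\gamma<1/2$ when $j=3$), and Theorem \ref{th:clt} gives asymptotic normality around the true values.

In this model $\covar(1-v)=v^{-\gamma(1+\theta)}$ and $\coes(\tau)=\covar(\tau)/(1-\gamma)$. By contrast, the average of $\covar(t)$ over $(\tau,1)$ is $\covar(\tau)/\{1-\gamma(1+\theta)\}$ when it is finite.

\item \textbf{Model 2.} Let $H(u,v)=uv/\min(u+v,1)^{\theta}$. Its derivative in $u$ equals $v(u+v)^{-\theta}\{1-\theta u/(u+v)\}$ for $u+v<1$ and $v$ for $u+v>1$. This is nondecreasing in $v$, so $H$ is a copula. We have $C(x,y)=xy(x+y)^{-\theta}$, $L(x)=(1+x)^{-\theta}$ and $\xi_v\sim v^\theta$, whence $b_n-1\sim-\gamma\theta p^\theta$. By Remark \ref{rem:bias}, for $\gamma<1/2$,
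\[
\eqref{eq:target}\text{ holds}\iff r_np^\theta\to0\iff\iota<\frac{2+2\theta}{3+2\theta}.
\]
For $\eta=3/4$, $\gamma=1/3$ and $\iota=9/10$, every assumption of \citet{Z} other than $C_2(0,1)>0$ holds, and yet $r_n(R_n^{(i)}-1)\to-\infty$ in probability.

\item \textbf{Model 3.} Keep the copula of Model 1 and let $Q(u)=u^{-\gamma}e^{-u^\rho}$, with $\rho>0$ so small that $r_np^\rho\to\infty$. Then $A(t)=t^{-\rho}$, we may take $\eps_n\asymp p^\rho$, and only Assumption \ref{ass:rates} (c) fails. Indeed,
\[
\hat\gamma-\gamma=U_{k+1,n}^\rho-\frac1k\sum_{i=1}^kU_{i,n}^\rho+\OP(k^{-1/2})=\frac{\rho\,p^\rho}{1+\rho}\,(1+\oP(1)).
\]
By Lemma \ref{lem:index}, \eqref{eq:intV} and \eqref{eq:trueV}, $\log R_n^{(2)}=(1+\theta)(\hat\gamma-\gamma)(1+\oP(1))\log k$. Hence $r_n(R_n^{(2)}-1)\to\infty$ in probability, although $b_n=1$.
\end{itemize}

\section{Conclusion}

To first order, the errors of all five estimators are governed by one uniform order statistic and, for the third CoES estimator, one average of conditionally independent variables. This gives \eqref{eq:target} exactly when the extrapolation bias is negligible. It also explains why the limit there is zero. The selected quadrant contains about $k^2/n$ observations, so the random error is of order $\sqrt n/k$, which is smaller than $n/k^{3/2}$.

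\section*{Supplementary Material}
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\setcounter{lemma}{0}

\subsection{Preliminaries}\label{sec:lemmas}

\begin{proof}[Proof of Proposition \ref{pro:zero}]
The first claim holds because $C(0,y)=0$ for all $y$. Differentiating $C(x,y)=y^{1/\eta}C(x/y,1)$ at $y=1$ gives $C_2(x,1)=C(x,1)/\eta-xC_1(x,1)\to0$.
\end{proof}

We use two classical facts about order statistics. First, $(U_{j,n})_{j\le n}$ has the law of $(\Gamma_j/\Gamma_{n+1})_{j\le n}$, where the $\Gamma_j$ are partial sums of independent standard exponentials. The central limit theorem and the law of the iterated logarithm for $\Gamma_j$ therefore give
\begin{align}
\sqrt j\,\log(nU_{j,n}/j)&\xrightarrow{d}N(0,1)&&\text{if }j\to\infty,\ j/n\to0,\label{eq:os1}\\
\max_{j\le n}\,j^{\nu}\,|\log(nU_{j,n}/j)|&=\OP(1)&&\text{for each }\nu\in(0,1/2).\label{eq:os2}
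\end{align}
Second, rank an i.i.d.\ sample by a real score with a continuous distribution. Given that the $(j+1)$-th smallest score equals $t$, the $j$ observations with smaller scores, listed by index, are i.i.d.\ from the original law conditioned on a score below $t$ \citep[cf.][]{KR}. To see this, fix also which observations fall below, at and above $t$; the condition then restricts each observation separately. We call this the \emph{conditioning property}.

Let $\ell=\lceil m\rceil$ and $\hat v=V_{k+2,n}$. The condition $Y_i\ge Y_{n-k,n}$ selects the $k+1$ observations with $V_i<\hat v$. Let $\hat u$ be the $\ell$-th smallest of their $U$-values. Write the smaller ones, listed by index, as $\zeta_1\hat u,\dots,\zeta_{\ell-1}\hat u$. Let $J$ be the rank of $\hat u$ among all of $U_1,\dots,U_n$. Provided that $Q(\hat u)>0$ and $1<J\le k$, the definitions of the estimators read
\begin{equation}\label{eq:explicit}
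\widehat{\covar}=Q(\hat u),\qquad
\widehat{\coes}=\frac1m\Big\{Q(\hat u)+\sum_{j<\ell}Q(\zeta_j\hat u)\Big\},\qquad
\hat\xi=\frac{J-1}{k}.
\end{equation}
Steps 1 and 2 below show that these provisos hold with probability tending to one.

\begin{lemma}[after Wald and Tukey]\label{lem:wald}
The variable $H(\hat u,\hat v)$ has the same law as $V_{\ell,n}$. Given $(\hat u,\hat v)$, the $\zeta_j$ are i.i.d.\ with distribution function $H(s\hat u,\hat v)/H(\hat u,\hat v)$, $s\in[0,1]$.
\end{lemma}

\begin{proof}
Given $\hat v$, the selected pairs are i.i.d., and their $U$-values have the continuous distribution function $H(\cdot,\hat v)/\hat v$. So the $k+1$ numbers $H(U_i,\hat v)$ are i.i.d.\ uniform on $(0,\hat v)$. The same is true of the $k+1$ numbers $V_i$. Comparing the $\ell$-th smallest in the two lists proves the first claim. The second is the conditioning property applied to the selected $U$-values.
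\end{proof}

The rest of this section concerns only the distribution of $(X,Y)$. As $x\downarrow0$, Assumption \ref{ass:model} (c) gives $L(x)\to C_1(0,1)>0$ and $xL'(x)=C_1(x,1)-L(x)\to0$. Hence $G_x(s)/s=L(sx)/L(x)$ tends to 1, and its derivative with respect to $\log x$ tends to 0, both uniformly in $s\in(0,1]$. Integration by parts yields
\begin{equation}\label{eq:mom}
\int_0^1s^{-t}\,dG_x(s)=1+t\int_0^1s^{-t}\,\frac{L(sx)}{L(x)}\,ds\to\frac1{1-t},\qquad 0<t<1.
\end{equation}
It follows that
\begin{equation}\label{eq:slopes}
M(x)\to1,\qquad\frac{d\log M(x)}{d\log x}\to0,\qquad\frac{d\log C(x,1)}{d\log x}\to1.
\end{equation}

\begin{lemma}\label{lem:det}
Let Assumption \ref{ass:model} hold, let $v\downarrow0$, and put $\delta=v^{-\alpha-\theta}$. Uniformly over all $x$ with $H(xv,v)/v^2\in[1/2,2]$, we have $x\asymp v^\theta$ and
\begin{equation}\label{eq:det}
C(x,1)=v^{-1/\eta}H(xv,v)\,(1+O(\delta)).
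\end{equation}
Moreover, a variable $\zeta$ with distribution function $G(s)=H(sxv,v)/H(xv,v)$ on $[0,1]$ has a monotone transform $\zeta^*$ with distribution function $G_x$ such that $\bE|\zeta^{-\gamma}-(\zeta^*)^{-\gamma}|=O(\delta)$.
\end{lemma}

\begin{proof}
Decreasing $\beta$ if necessary, assume that $\gamma<\beta\le1$. Since $H(v,v)/v^2\to\infty$, we have $x\le1$. Assumption \ref{ass:model} (b) gives
\[
H(sxv,v)/v^2=v^{-\theta}C(sx,1)+O(\delta s^\beta),\qquad0<s\le1.
\]
Taking $s=1$ proves \eqref{eq:det}. Thus $C(x,1)\asymp v^\theta$, which forces $x\to0$ and then $x\asymp v^\theta$. Divide the display by its value at $s=1$ and use $G_x(s)\le2s\le 2s^\beta$ to get $G(s)=G_x(s)+O(\delta s^\beta)$. Let $\zeta^*=G_x^{\leftarrow}(G(\zeta))$. For a monotone coupling, the mean absolute difference is the area between the two distribution functions. As $\beta>\gamma$,
\[
\bE|\zeta^{-\gamma}-(\zeta^*)^{-\gamma}|=\gamma\int_0^1|G(s)-G_x(s)|\,s^{-\gamma-1}\,ds=O(\delta).\qedhere
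\]
\end{proof}

With $\kappa_n=(2p)^\gamma Q(2p)$, Assumption \ref{ass:model} (a) gives
\begin{equation}\label{eq:pareto}
Q(u)=\kappa_nu^{-\gamma}(1+O(\eps_n))\quad\text{uniformly in }0<u\le2p.
\end{equation}
Apply Lemma \ref{lem:det} with $v\in\{p,q\}$ and $x=\xi_v$, noting that $q\le p$ eventually. It shows that $\xi_vL(\xi_v)=v^\theta(1+O(\eps_n))$ and $(1-\gamma)\bE\zeta^{-\gamma}=M(\xi_v)+O(\eps_n)$. Since $\coes(1-v)=\bE\,Q(\zeta v\xi_v)$, we obtain
\begin{align}
\covar(1-v)&=\kappa_nv^{-\gamma(1+\theta)}L(\xi_v)^\gamma\,(1+O(\eps_n)),\label{eq:trueV}\\
(1-\gamma)\,\coes(1-v)&=\covar(1-v)\,M(\xi_v)\,(1+O(\eps_n)).\label{eq:trueE}
\end{align}

\subsection{Proof of Propositions \ref{pro:xi} and \ref{pro:int}}

\emph{Step 1: CoVaR.} Define
\[
Z_n=-\sqrt m\,\log\{H(\hat u,\hat v)/p^2\}.
\]
Since $np^2=m\to\infty$ and $\ell=m+O(1)$, Lemma \ref{lem:wald} and \eqref{eq:os1} give $Z_n\xrightarrow{d}N(0,1)$. Also $\log(\hat v/p)=\OP(k^{-1/2})=e_n$, because $m/k\to0$. So, with probability tending to one, Lemma \ref{lem:det} applies to $\hat v$ and $\hat x=\hat u/\hat v$. Comparing \eqref{eq:det} at $(\hat x,\hat v)$ and at $(\xi_p,p)$ gives
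\[
\log\{C(\hat x,1)/C(\xi_p,1)\}=-Z_n/\sqrt m+e_n.
\]
By \eqref{eq:slopes} and the mean value theorem, $\log(\hat x/\xi_p)$ has the same expansion. Therefore
\begin{equation}\label{eq:key}
\log\frac{\hat u}{p\,\xi_p}=-\frac{Z_n}{\sqrt m}+e_n,\qquad\log\frac{M(\hat x)}{M(\xi_p)}=e_n.
\end{equation}
Now \eqref{eq:intV} follows from \eqref{eq:explicit} and \eqref{eq:pareto}.

\medskip
\emph{Step 2: the adjustment factor.} We have $\hat u=U_{J,n}$ with $J\ge\ell\to\infty$, so $\log(n\hat u/J)=\OP(J^{-\nu})$ by \eqref{eq:os2}. In particular $J/(k\xi_p)\xrightarrow{\bP}1$, where $k\xi_p\asymp mp^{\theta-1}$. Since $p=O(n^{\iota-1})$ and $m\le n$, there is a $\lambda>1$ such that $m^\lambda\le J\le k$ with probability tending to one. Choose $\nu<1/2$ with $\lambda\nu>1/2$. Then $\log\hat\xi=\log(\hat u/p)+\oP(m^{-1/2})$, and \eqref{eq:key} proves Proposition \ref{pro:xi}.

\medskip
\emph{Step 3: CoES.} Let $\gamma<1/2$ and condition on $(\hat u,\hat v)$. By Lemmas \ref{lem:wald} and \ref{lem:det} and Markov's inequality, replacing each $\zeta_j$ by $\zeta_j^*$ changes $m^{-1}\sum_{j<\ell}\zeta_j^{-\gamma}$ by $\OP(\eps_n)$. The variables $(1-\gamma)(\zeta_j^*)^{-\gamma}$ are conditionally i.i.d.\ with mean $M(\hat x)$. By \eqref{eq:mom}, as $\hat x\to0$ their variance tends to $\gamma^2/(1-2\gamma)$, and their moment of any fixed order in $(2,1/\gamma)$ stays bounded. By Lyapunov's theorem, the conditional law of
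\[
Z_n'=\frac{\sqrt{1-2\gamma}}{\gamma\sqrt m}\sum_{j<\ell}\big\{(1-\gamma)(\zeta_j^*)^{-\gamma}-M(\hat x)\big\}
\]
converges in probability to $N(0,1)$. As $Z_n$ is a function of $(\hat u,\hat v)$, we get $(Z_n,Z_n')\xrightarrow{d}(Z,Z')$. By \eqref{eq:explicit} and \eqref{eq:pareto},
\[
(1-\gamma)\frac{\widehat{\coes}}{\widehat{\covar}}=M(\hat x)+\frac{\gamma Z_n'}{\sqrt{(1-2\gamma)m}}+e_n.
\]
Take logarithms and use \eqref{eq:key}, \eqref{eq:trueE} and \eqref{eq:intV} to obtain \eqref{eq:intE}.\qed

\subsection{Proof of Theorems \ref{th:one}--\ref{th:clt}}

We use the usual factorization of an extrapolated estimator, as in \citet{CM}. Put $D=d_n^{\gamma(1+\theta)}$ and note that $1+\theta=3-1/\eta$. Then
\[
R_n^{(2)}=\frac{D_n}{D}\cdot\frac{\widehat{\covar}}{\covar(1-p)}\cdot\frac{D\,\covar(1-p)}{\covar(1-q)}.
\]
The first factor has logarithm $\OP(k^{-1/2}\log d_n)$ by Assumption \ref{ass:rates} (c). The second is given by \eqref{eq:intV}. The third is $b_n(1+O(\eps_n))$ by \eqref{eq:trueV}. Hence
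\begin{equation}\label{eq:master}
\log\frac{R_n^{(2)}}{b_n}=\frac{\gamma Z_n}{\sqrt m}+\oP\Big(\frac1{\sqrt m}\Big)+\OP\Big(\eps_n+\frac{\log d_n}{\sqrt k}\Big).
\end{equation}

The same expansion holds for $R_n^{(1)}/b_n$. Indeed, $X_{n-k,n}=Q(U_{k+1,n})=\kappa_np^{-\gamma}\exp(e_n)$, and $(\hat\gamma-\gamma)\log\hat\xi=\OP(k^{-1/2}\log(1/p))=e_n$. By Proposition \ref{pro:xi} and \eqref{eq:pareto}, we may therefore replace $\widehat{\covar}$ by $\hat\xi^{-\hat\gamma}X_{n-k,n}$ in \eqref{eq:intV}.

It holds for $S_n^{(1)}/b_n'$ and $S_n^{(2)}/b'_n$ by \eqref{eq:trueE} at $v=q$, since $\log\{(1-\hat\gamma)/(1-\gamma)\}=e_n$. For $S_n^{(3)}/b_n''$, use the same factorization with CoES in place of CoVaR. By \eqref{eq:intE} and \eqref{eq:trueE}, the expansion holds with $Z_n+Z_n'/\sqrt{1-2\gamma}$ in place of $Z_n$.

Now multiply \eqref{eq:master} by $r_n$. Every term tends to zero, because Assumption \ref{ass:rates} gives
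\[
\frac{r_n}{\sqrt m}=\sqrt p\to0,\qquad
r_n\eps_n\le\sqrt k\,p^{-\alpha}+r_nA(1/p)\to0,\qquad
\frac{r_n\log d_n}{\sqrt k}=p\log d_n\to0.
\]
Here $\sqrt k\,p^{-\alpha}=O(n^{\iota(1/2-\alpha)+\alpha})$, and the bound on $\iota$ makes this exponent negative. Since $r_n\to\infty$ and $b_n,b_n',b_n''\to1$, exponentiating proves Theorems \ref{th:one} and \ref{th:two}. Multiplying \eqref{eq:master} by $\sqrt m=k/\sqrt n$ instead proves Theorem \ref{th:clt}.\qed

\subsection{Proof of Lemma \ref{lem:index}}

For a positive sample $z$, write $h_j(z)=j^{-1}\sum_{i\le j}\log(z_{j+1,n}/z_{i,n})$. For a uniform sample, the conditioning property shows that $h_j$ is a mean of $j$ independent standard exponentials, so it equals $1+\OP(j^{-1/2})$. Assumption \ref{ass:model} (a) at $u=2k_1/n$ gives $\hat\gamma=\gamma h_{k_1}(U)+\OP(A(1/p))$, which proves the first claim.

Let $T_i=\max(U_i,V_i)$. Its distribution function is $H(t,t)=C(1,1)t^{1/\eta}(1+O(t^{-\alpha}))$, and the variables $H(T_i,T_i)$ are uniform. Hence $T_{k_2+1,n}=\OP(p^\eta)$ and
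\[
h_{k_2}(T)=\eta+\OP(k^{-1/2}+p^{-\alpha\eta}).
\]
It remains to compare this with $\hat\eta=h_{k_2}(N)$. Apply \eqref{eq:os2} to the three uniform samples $U_i$, $V_i$ and $H(T_i,T_i)$. We obtain a $K_n=\OP(1)$ such that, for all $i$ and $j$,
\[
|N_i-nT_i|\le K_n(nT_i)^{1-\nu},\qquad nT_{j,n}\ge n^{1-\eta}j^\eta/K_n.
\]
With probability tending to one, both maps $t\mapsto t\pm K_nt^{1-\nu}$ increase on $[nT_{1,n},\infty)$. The first inequality then passes to the order statistics, so that
\[
\log\{N_{j,n}/(nT_{j,n})\}=\OP(1)\,(n^{1-\eta}j^\eta)^{-\nu}\quad\text{uniformly in }j.
\]
Averaging over $j$ gives $h_{k_2}(N)-h_{k_2}(T)=\OP((n^{1-\eta}k^\eta)^{-\nu})$. Since $k=O(n^\iota)$ with $\iota<1$, this is $\oP(k^{-1/2})$ when $\nu$ is close enough to $1/2$.\qed

\begin{thebibliography}{99}
\bibitem[Adrian and Brunnermeier(2016)]{AB} Adrian, T. and Brunnermeier, M. K. (2016). CoVaR. \emph{American Economic Review} 106, 1705--1741.
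\bibitem[Cai and Musta(2020)]{CM} Cai, J.-J. and Musta, E. (2020). Estimation of the marginal expected shortfall under asymptotic independence. \emph{Scandinavian Journal of Statistics} 47, 56--83. arXiv:1709.04285.
\bibitem[de Haan and Ferreira(2006)]{HF} de Haan, L. and Ferreira, A. (2006). \emph{Extreme Value Theory: An Introduction}. Springer.
\bibitem[Draisma et al.(2004)]{DDFH} Draisma, G., Drees, H., Ferreira, A. and de Haan, L. (2004). Bivariate tail estimation: dependence in asymptotic independence. \emph{Bernoulli} 10, 251--280.
\bibitem[Girardi and Erg\"un(2013)]{GE} Girardi, G. and Erg\"un, A. T. (2013). Systemic risk measurement: multivariate GARCH estimation of CoVaR. \emph{Journal of Banking and Finance} 37, 3169--3180.
\bibitem[Hill(1975)]{Hill} Hill, B. M. (1975). A simple general approach to inference about the tail of a distribution. \emph{Annals of Statistics} 3, 1163--1174.
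\bibitem[Kaufmann and Reiss(1992)]{KR} Kaufmann, E. and Reiss, R.-D. (1992). On conditional distributions of nearest neighbors. \emph{Journal of Multivariate Analysis} 42, 67--76.
\bibitem[Ledford and Tawn(1996)]{LT} Ledford, A. W. and Tawn, J. A. (1996). Statistics for near independence in multivariate extreme values. \emph{Biometrika} 83, 169--187.
\bibitem[Nolde et al.(2022)]{NZZ} Nolde, N., Zhou, C. and Zhou, M. (2022). An extreme value approach to CoVaR estimation. arXiv:2201.00892.
\bibitem[Tukey(1947)]{T} Tukey, J. W. (1947). Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case. \emph{Annals of Mathematical Statistics} 18, 529--539.
\bibitem[Wald(1943)]{W} Wald, A. (1943). An extension of Wilks' method for setting tolerance limits. \emph{Annals of Mathematical Statistics} 14, 45--55.
\bibitem[Wang et al.(2026)]{WLL} Wang, Z., Liu, Y. and Li, D. (2026). CoVaR under asymptotic independence. arXiv:2602.10484.
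\bibitem[Zhong(2026)]{Z} Zhong, Q. (2026). Estimations of extreme CoVaR and CoES under asymptotic independence. arXiv:2601.12031.
\bibitem[Zhong and Hou(2025)]{ZH} Zhong, Q. and Hou, Y. (2025). Nonparametric inference for extreme CoVaR and CoES. arXiv:2511.17180.
\end{thebibliography}

\end{document}
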